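# A short proof that annotated graphs represent the graphoid closure of a nest of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nest is a finite sequence of finite undirected graphs, each a subgraph of the next. Paz, Geva and Studený gave an algorithm that turns a nest into an annotated graph, and a second algorithm that reads irrelevance statements from it. Their main theorem says that the statements so obtained form exactly the graphoid closure of the separation statements of the nest. We give a short, self-contained proof of this theorem for all nests. It rests on one formula, which assigns an undirected graph to every ancestral set of vertices. These graphs describe the graphoid closure, and they are also the graphs that both algorithms compute.

**Keywords:** irrelevance relation, graphoid, nest of graphs, annotated graph, ancestral set, moralization

## 1. Introduction

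### 1.1. Motivation

Suppose that irrelevance information is supplied by several undirected graphs over different sets of attributes. The graphoid axioms can then yield statements that are visible in none of the graphs. For nested graphs, Paz, Geva and Studený [5] showed how to store all these consequences in one *annotated graph* and how to test them in polynomial time.

Their algorithms are short, but the correctness proof takes up most of a paper of about fifty pages. It shows that three regularity conditions survive every step of both algorithms, that consecutive steps of the membership test can be exchanged, and that the two algorithms commute. We know of no other proof of their theorem.

Our proof needs none of these three arguments. We write down, directly from the nest, a graph $H(A)$ for every ancestral set $A$, and show that these graphs together represent the graphoid closure. We then check that annotation computes $H(A)$ for growing sets $A$, and that the membership test computes it for shrinking ones. No result of [5] is assumed.

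### 1.2. Organization

Section 2 fixes the notation and reviews related work. Section 3 recalls the algorithms and states the theorem. Section 4 describes the closure of a nest without annotations, and Section 5 deduces the theorem. Section 6 contains remarks on which the proof does not depend.

## 2. Background

### 2.1. Graphoids

Let $V$ be a finite set. We write $XY$ for $X\cup Y$ and $v$ for $\{v\}$. A *pair* is a two-element set. A *triplet over* $V$ is a triple $(X,Z,Y)$ of disjoint subsets of $V$. A *graphoid* is a set of triplets that contains every $(\emptyset,Z,Y)$ and is closed under the following rules.

| Rule | |
|---|---|
| Symmetry | $(X,Z,Y)\Rightarrow(Y,Z,X)$ |
| Decomposition | $(X,Z,YW)\Rightarrow(X,Z,Y)$ |
| Weak Union | $(X,Z,YW)\Rightarrow(X,ZY,W)$ |
| Contraction | $(X,ZY,W),\ (X,Z,Y)\Rightarrow(X,Z,YW)$ |
| Intersection | $(X,ZY,W),\ (X,ZW,Y)\Rightarrow(X,Z,YW)$ |

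The smallest graphoid over $V$ containing a set $I$ of triplets is denoted by $gr(I)$.

### 2.2. Representation by Undirected Graphs

For an undirected graph $G$ over $A\subseteq V$, let $I(G)$ be the set of triplets $(X,Z,Y)$ over $A$ such that every path from $X$ to $Y$ meets $Z$. It is a graphoid over $A$ [7].

For a pair $e$, an *$e$-path via $U$* is a path that joins the two vertices of $e$ and has all its inner vertices in $U$. It is *non-trivial* if it has an inner vertex.

The *restriction* of $G$ to $A'\subseteq A$ is the graph over $A'$ whose edges are the pairs $e\subseteq A'$ for which $G$ has an $e$-path via $A\setminus A'$. A triplet over $A'$ is represented in $G$ if and only if it is represented in the restriction. To see this, omit the vertices outside $A'$ from a path, or conversely expand each edge into a path.

The following fact is due to Pearl and Paz [7].

**Claim 2.1.** *Let $G$ be a graph over $A$. If a graphoid $M$ contains $(u,A\setminus uv,v)$ for every non-edge $uv$ of $G$, then $I(G)\subseteq M$.*

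**Proof:** Let $(X,Z,Y)\in I(G)$ with $X,Y\ne\emptyset$. Let $X'$ be the set of vertices reachable from $X$ without meeting $Z$, and put $Y'=A\setminus X'Z\supseteq Y$. No edge joins $X'$ to $Y'$. Repeated Intersection gives $(u,A\setminus uY',Y')\in M$ for each $u\in X'$, and then, with Symmetry, $(X',Z,Y')\in M$. Decomposition and Symmetry finish the proof. □

### 2.3. Related Models

Lauritzen, Dawid, Larsen and Leimer [2] test a triplet in a directed acyclic graph by separation in the *moral graph* of the smallest ancestral set containing it. Frydenberg [1] treats chain graphs, introduced in [3], in the same way. Studený and Bouckaert [9] proved that this test yields exactly the graphoid closure of the input list of a chain graph. Section 4 follows the pattern of these works, with a different rule for joining parents.

Paz [4] later used annotated graphs to give a variant of the test of [2] for directed acyclic graphs. Shachter [8] gave graphical derivation rules, without Intersection, for arbitrary families of undirected graphs.

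## 3. Annotated Graphs

The notions and algorithms of this section are those of [5].

### 3.1. Definitions and Notation

An *element* $k=(D(k),R(k))$ consists of two disjoint sets of vertices: a *domain*, which is a pair or is empty, and a *range*. We say that $k$ *dominates* $l$ if $D(k)$ meets $R(l)$. An *annotated graph* $(G,K)$ is an undirected graph together with a set of elements.

From now on we fix a *nest* $F_1,\dots,F_n$, $n\geq1$, so that each $F_i$ is a subgraph of $F_{i+1}$, not necessarily an induced one. Let $V_i$ be the vertex set of $F_i$, and put
$$V_0=\emptyset,\qquad B_i=V_i\setminus V_{i-1},\qquad V=V_n,\qquad M=gr\,(I(F_1)\cup\dots\cup I(F_n)).$$

### 3.2. Membership Algorithm

The input is $(G,K)$ and a triplet $t=(X,Z,Y)$. Put $T=XYZ$.

1. Choose a *scenario* for $t$. This is a list of the elements of $K$, each occurring once, in which $k$ precedes $l$ whenever $k$ dominates $l$, and the elements whose range misses $T$ precede all others.
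2. Delete the entries whose range meets $T$.
3. While the list is non-empty, *process* the range of its first entry.
4. Answer "yes" if $t$ is represented in the remaining graph, and "no" otherwise.

*Processing* a set $Q$ that meets no domain in the list consists of three operations.

- *Degradation.* Replace an entry $(e,W)$, $e\neq\emptyset$, by $(\emptyset,W)$ whenever the current graph has a non-trivial $e$-path via $Q\setminus W$.
- *Restriction.* Restrict the graph to its vertices outside $Q$, and remove $Q$ from every range.
- *Reduction.* For each entry $(e,\emptyset)$ with $e\ne\emptyset$, delete the edge $e$ if it is present. Then discard all entries with empty range.

In [5] the set of current entries is stored alongside the list, which makes no difference. The set of accepted triplets is denoted by $I(G,K)$.

### 3.3. Annotation Algorithm

For a pair $e\subseteq V_i$ and a set $U\subseteq V_i\setminus e$, let $\tau_i(e|U)$ be the set of those $y\in U$ that are joined in $F_i$ to each $x\in e$ by a path inside $xU$.

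Start with $(G_1,K_1)=(F_1,\emptyset)$. For $i=2,\dots,n$, call a pair $e\subseteq V_{i-1}$ *open* if it is a non-edge of $G_{i-1}$, and form $(G_i,K_i)$ as follows.

- **A1.** $G_i$ is $F_i$ without the open pairs $e$ for which $\tau_i(e|B_i)=\emptyset$.
- **A2.** Every other open pair $e$ contributes the element $(e,\tau_i(e|B_i))$ to $K_i$.
- **A3.** Every $(e,W)\in K_{i-1}$ contributes the element $(e,\tau_i(e|WB_i))$ to $K_i$.

### 3.4. Example and Main Result

Let $F_1$ consist of two non-adjacent vertices $a,b$. Obtain $F_2$ by adding a vertex $c$ adjacent to $a$ and $b$, and $F_3$ by adding a further vertex $d$ adjacent to $a$ and $b$. Then $G_3=F_3$ and $K_3=\{(ab,cd),(ab,d)\}$. The membership algorithm accepts $(a,\emptyset,b)$, $(a,c,b)$ and $(a,cd,b)$, and rejects $(a,d,b)$.

The following statement is Theorem 5.2 of [5], together with the fact that its left-hand side is well defined.

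**Theorem 3.1.** *Let $F_1,\dots,F_n$ be a nest, and let $(G_i,K_i)$ be the iterations of the annotation algorithm. Every triplet over $V$ has a scenario in $(G_n,K_n)$. The membership algorithm can be carried out with any such scenario, and its answer does not depend on the choice. Moreover,*
$$I(G_n,K_n)=gr\,(I(G_1)\cup\dots\cup I(G_n))=gr\,(I(F_1)\cup\dots\cup I(F_n)).$$

## 4. The Graphoid Closure of a Nest

### 4.1. Definitions and Observations

The vertices of $B_i$ have *level* $i$. A *block* of level $i$ is the vertex set of a connected component of the subgraph of $F_i$ induced on $B_i$.

Write $x\to y$ if $xy$ is an edge of $F_i$, where $i$ is the level of $y$. A pair $xy$ is *linked* if $x\to y$ or $y\to x$. A *parent* of a block $C$ is a vertex $x\notin C$ with $x\to y$ for some $y\in C$.

Let $de(U)$ be the set of vertices reachable from $U$ along arrows, and let $an(U)$ be the set of vertices from which $U$ is so reachable. Both contain $U$. A set $A$ is *ancestral* if $an(A)=A$. The next facts follow at once from these definitions.

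**Observation 4.1.**

(i) An arrow either stays in a block or raises the level. Any two vertices of a block reach each other along arrows inside it. The parents of a block $C$ of level $i$ are its neighbours in $F_i$ outside $C$, and they lie in $V_{i-1}$.

(ii) A pair is linked if and only if it is an edge of the first graph of the nest containing both its vertices. It is then an edge of all later ones.

(iii) Ancestral sets are unions of blocks. The sets $V_i$, $an(U)$ and $V\setminus de(U)$ are ancestral, and so are intersections of ancestral sets. An ancestral set meets $de(U)$ if and only if it meets $U$.

The whole proof is built on the following definition.

**Definition 4.1.** For a pair $e$, let $N_e$ be the union of the blocks that have both vertices of $e$ as parents. Call $(e,m)$ a *gap* if $e\subseteq V_m$ and $e$ is a non-edge of $F_m$. For an ancestral set $A$, let $H(A)$ be the graph over $A$ in which a pair $e\subseteq A$ is a **non-edge** if and only if
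$$N_e\cap A=N_e\cap V_m\quad\text{for some gap }(e,m).\tag{1}$$

In words, two vertices stay apart if $A$ contains exactly those of their common children that were present at some stage when the nest kept them apart. In the example, $N_{ab}=cd$, and the sets $N_{ab}\cap V_m$ are $\emptyset$, $c$ and $cd$. So $ab$ is an edge of $H(abd)$, but not of $H(ab)$, $H(abc)$ or $H(abcd)$.

**Observation 4.2.** Let $A$ be ancestral and let $e\subseteq A$ be a pair.

(a) If $e$ is linked, it is an edge of $H(A)$. If $e$ is unlinked and $N_e$ misses $A$, it is a non-edge.

(b) If $e\subseteq A'\subseteq A$, $A'$ is ancestral and $N_e$ misses $A\setminus A'$, then $e$ is an edge of both $H(A)$ and $H(A')$ or of neither.

(c) If $U\subseteq A$ is a union of blocks and meets $N_e$, then $H(A)$ has a non-trivial $e$-path via $U$.

(d) $H(V_i)$ is a subgraph of $F_i$ for every $i$.

**Proof:** A linked pair has no gap. For an unlinked pair, the least $m$ with $e\subseteq V_m$ gives a gap with $N_e\cap V_m=\emptyset$. This proves (a). Parts (b) and (d) are immediate from (1). For (c), walk along linked pairs through a block contained in $U\cap N_e$. □

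### 4.2. Basic Results

**Lemma 4.1.** *$I(H(A))\subseteq M$ for every ancestral set $A$.*

**Proof:** We use induction on $|V\setminus A|$. Let $e=uv$ be a non-edge of $H(A)$, and choose $m$ as in (1). By Claim 2.1 it suffices to show that $(u,A\setminus uv,v)\in M$.

*Case 1: $V_m\subseteq A$.* This case includes $A=V$. Starting from $U=V_m$, add the remaining blocks of $A$ one at a time, in order of non-decreasing level. We show that $(u,U\setminus uv,v)\in M$ throughout. At the start this triplet is in $I(F_m)$.

Let $C$ be the next block and $i$ its level. Then $U\subseteq V_i$, and $U$ contains all parents of $C$. By (1), $C$ misses $N_e$, so by Symmetry we may assume that $u$ is not a parent of $C$. Hence $(u,U\setminus u,C)\in I(F_i)$. Contraction gives $(u,U\setminus uv,vC)\in M$, and Weak Union gives $(u,UC\setminus uv,v)\in M$.

*Case 2: $V_m\not\subseteq A$.* Let $C$ be a block of least level outside $A$. Then $C\subseteq V_m$ and $AC$ is ancestral. By (1), $C$ misses $N_e$. So $e$ is a non-edge of $H(AC)$, and we may again assume that $u$ is not a parent of $C$.

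Let $c\in C$. Since $de(c)$ misses $A$, the pair $uc$ is unlinked, and $N_{uc}\subseteq de(c)\setminus C$ misses $AC$. By Observation 4.2(a), $uc$ is a non-edge of $H(AC)$. Thus all neighbours of $u$ in $H(AC)$ lie in $A\setminus uv$. Hence $(u,A\setminus uv,v)\in I(H(AC))$, which is contained in $M$ by induction. □

Let $J$ be the set of triplets $(X,Z,Y)$ that are represented in $H(an(XYZ))$.

**Lemma 4.2.** *$J$ is the union of the sets $I(H(A))$ over all ancestral $A$, and it is a graphoid.*

**Proof:** Let $(X,Z,Y)\in I(H(A))$ and put $A'=an(XYZ)\subseteq A$. By Observation 4.2(b),(c), every edge of $H(A')$ is an edge of $H(A)$ or can be replaced by a path of $H(A)$ via $A\setminus A'$. The set $A\setminus A'$ misses $Z$, so $(X,Z,Y)\in I(H(A'))$. This proves the first claim.

It follows that $J$ contains every $(\emptyset,Z,Y)$ and is closed under the three rules with one premise. Intersection holds because its two premises are tested in the same graph.

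For Contraction, let $(X,ZY,W)$ and $(X,Z,Y)$ be in $J$. Put $A=an(XYZW)$, $A'=an(XYZ)$ and $Q=A\setminus A'$. Suppose that $H(A)$ has a path from $X$ to $YW$ avoiding $Z$, and stop it at its first vertex in $YW$. By the first premise this vertex is in $Y$. By the second, the path has an edge that is not an edge of $H(A')$.

Let $uv$ be the first such edge, with $u$ coming first, so that $u\in A'$. Either $v\in Q$, or $N_{uv}$ meets $Q$ by Observation 4.2(b). In both cases $u$ has a neighbour $q\in Q$ in $H(A)$. Since $q\in an(W)$, a path along arrows leads from $q$ to $W$. It stays in $Q$, because $A'$ is ancestral, and it is a path of $H(A)$. We have found a walk in $H(A)$ from $X$ to $W$ avoiding $ZY$, contrary to the first premise. □

**Theorem 4.1.** *A triplet $(X,Z,Y)$ over $V$ belongs to $M$ if and only if $Z$ separates $X$ from $Y$ in $H(an(XYZ))$. Moreover, $M=gr\,(I(H(V_1))\cup\dots\cup I(H(V_n)))$.*

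**Proof:** Observation 4.2(d) and the two lemmas give
$$\bigcup_i I(F_i)\ \subseteq\ \bigcup_i I(H(V_i))\ \subseteq\ J\ \subseteq\ M .$$
Take graphoid closures and recall that $J$ is a graphoid. □

## 5. Proof of Theorem 3.1

### 5.1. Properties of the Annotation Algorithm

For a gap $(e,m)$ put
$$R(e,m)=de(N_e\setminus V_m).$$
This set misses $V_m$, so $N_e\setminus R(e,m)=N_e\cap V_m$. Observation 4.1(i) gives the following.

**Observation 5.1.** Every $y\in R(e,m)$ is reached from each $x\in e$ by a path along arrows whose vertices other than $x$ lie in $R(e,m)$.

**Lemma 5.1.** *For every $i$ we have $G_i=H(V_i)$, and $K_i$ consists of the elements $(e,R(e,m)\cap V_i)$, where $(e,m)$ runs over the gaps for which this range is non-empty.*

**Proof:** No set $N_e$ or $R(e,m)$ meets $V_1$, so the case $i=1$ follows from Observation 4.2(a). Let $i>1$ and assume the lemma for $i-1$. Then a pair $e\subseteq V_{i-1}$ is open if and only if
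$$N_e\cap V_{i-1}=N_e\cap V_m\quad\text{for some gap }(e,m).\tag{2}$$
By the definition of blocks, $\tau_i(e|B_i)=N_e\cap B_i$ for all pairs $e\subseteq V_{i-1}$.

*Step A1.* A pair $e\subseteq V_i$ is a non-edge of $G_i$ if and only if it is a non-edge of $F_i$, or it is open and $N_e$ misses $B_i$. Each alternative implies (1) for $A=V_i$. Conversely, (1) for $A=V_i$ implies the first alternative if $m\ge i$, and the second if $m<i$. Hence $G_i=H(V_i)$.

*Step A2.* If $R(e,m)$ meets $V_i$ but misses $V_{i-1}$, then $m<i$ and the equality in (2) holds, so $e$ is open. Whenever that equality holds, $R(e,m)=de(N_e\setminus V_{i-1})$, and therefore
$$R(e,m)\cap V_i=N_e\cap B_i=\tau_i(e|B_i).$$
So A2 produces exactly those of the claimed elements whose range misses $V_{i-1}$.

*Step A3.* Let $R=R(e,m)$ and suppose that $W=R\cap V_{i-1}$ is non-empty. It remains to show that $\tau_i(e|WB_i)=R\cap V_i$. The inclusion $\supseteq$ follows from Observation 5.1.

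For the converse, let $y\in\tau_i(e|WB_i)\setminus W$, and let $C\subseteq B_i$ be the block of $y$. If $C$ has a parent in $W$, then $C\subseteq R$. Otherwise, for each $x\in e$, a path from $y$ to $x$ inside $xWB_i$ can leave $C$ only by stepping to $x$. Both vertices of $e$ are then parents of $C$, and $C\subseteq N_e\setminus V_m\subseteq R$. □

Write $K=K_n$. Thus $G_n=H(V)$, and $K$ consists of the elements $(e,R(e,m))$ with non-empty range.

**Consequence 5.1.**

(i) If $k\in K$ and $x\in D(k)$, then $R(k)\subseteq de(x)$.

(ii) If $e$ is unlinked and $N_e\ne\emptyset$, then $(e,de(N_e))\in K$.

(iii) Every triplet has a scenario.

**Proof:** Part (i) follows from Observation 5.1. For (ii), use the least $m$ with $e\subseteq V_m$. For (iii), let $x\in D(k)\cap R(l)$. Then $R(k)\subseteq de(x)\subseteq R(l)$ and $x\notin R(k)$, so $R(k)\subsetneq R(l)$. It therefore suffices to list first the elements whose range misses $T$, then the others, each group by increasing size of range. □

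### 5.2. Properties of the Membership Algorithm

**Observation 5.2.** Suppose that a non-trivial path consists of linked pairs, has its ends in an ancestral set $A'$, and has its inner vertices outside $A'$. Then some segment of inner vertices lies in a block $C$ such that the two vertices next to the segment are parents of $C$.

**Proof:** Take a block $C$ of highest level among those containing an inner vertex, and a maximal segment of the path inside $C$. A vertex $x$ next to the segment is linked to some $c\in C$. If $c\to x$, then $x$ has higher level than $c$, so $x$ is an end of the path. This forces $c\in A'$, which is false. Hence $x\to c$. □

Fix a triplet $t=(X,Z,Y)$, put $T=XYZ$, and fix any scenario for $t$. Let $k_1,\dots,k_r$ be the list left after Step 2. It contains exactly the elements of $K$ whose range misses $T$.

For an ancestral set $A\supseteq T$, the *state* $\Sigma(A)$ consists of the graph $H(A)$ and the following list. Omit from $k_1,\dots,k_r$ the elements whose range misses $A$, and replace every other element $(e,R)$ by
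$$(e,R\cap A)\ \text{ if }N_e\setminus R\subseteq A,\qquad(\emptyset,R\cap A)\ \text{ otherwise.}$$
After Step 2 the algorithm is in the state $\Sigma(V)$.

**Lemma 5.2.** *Let $A'\subseteq A$ be ancestral sets containing $T$, and put $Q=A\setminus A'$. Assume that*

$(*)$ *every $k\in K$ whose domain meets $Q$ has its range outside $A$.*

*Then $Q$ can be processed in the state $\Sigma(A)$, and the result is $\Sigma(A')$.*

**Proof:** Every domain in the list of $\Sigma(A)$ lies in $A$ by Consequence 5.1(i), and misses $Q$ by $(*)$. So $Q$ can be processed.

*Paths via $Q$.* If an unlinked pair $f\subseteq A$ meets $Q$, then $N_f$ misses $A$, by Consequence 5.1(ii) and $(*)$. In particular, by Observation 4.2(a), every edge of $H(A)$ meeting $Q$ is linked. We deduce that, for a pair $e\subseteq A'$ and a union of blocks $U\subseteq Q$,
$$H(A)\text{ has a non-trivial }e\text{-path via }U\iff N_e\text{ meets }U.\tag{3}$$
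The implication $\Leftarrow$ is Observation 4.2(c). For $\Rightarrow$, apply Observation 5.2 to a shortest such path. This gives a block $C\subseteq U$ and a pair $f$ of its parents on the path. If $f\ne e$, then $f$ meets $Q$ and $N_f$ meets $A$, so $f$ is linked. Using the edge $f$ gives a shorter non-trivial $e$-path via $U$, a contradiction. Hence $f=e$ and $C\subseteq N_e$.

*The list.* Consider an entry $(e,R\cap A)$ with $e\neq\emptyset$, so that $N_e\setminus R\subseteq A$. By (3) with $U=Q\setminus R$, it is degraded exactly when $N_e\setminus R$ meets $Q$, that is, when $N_e\setminus R\not\subseteq A'$. Restriction turns each range $R\cap A$ into $R\cap A'$, and Reduction discards the entries for which this is empty. The result is the list of $\Sigma(A')$.

*The graph.* Let $e\subseteq A'$ be a pair. By (3) with $U=Q$, it is an edge after Restriction if and only if it is an edge of $H(A)$ or $N_e$ meets $Q$.

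At that moment the list contains $(e,\emptyset)$ if and only if some gap $(e,m)$ satisfies
$$N_e\cap V_m\subseteq A',\qquad R(e,m)\cap A'=\emptyset,\qquad R(e,m)\cap A\ne\emptyset .$$
(An element with these properties survives Step 2, because $T\subseteq A'$.) By Observation 4.1(iii), the first two conditions together say that $N_e\cap A'=N_e\cap V_m$. Given this, the third says that $N_e$ meets $Q$. So the entry $(e,\emptyset)$ occurs exactly when $N_e$ meets $Q$ and $e$ is a non-edge of $H(A')$.

If $N_e$ meets $Q$, then $e$ is an edge after Restriction, and Reduction deletes it exactly when it is a non-edge of $H(A')$. If $N_e$ misses $Q$, neither operation affects $e$, and Observation 4.2(b) applies. The resulting graph is therefore $H(A')$. □

### 5.3. Conclusion of the Proof

Scenarios exist by Consequence 5.1(iii). For the fixed scenario put
$$A_j=V\setminus(R(k_1)\cup\dots\cup R(k_j)),\qquad j=0,\dots,r.$$
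These sets are ancestral and contain $T$. We show that the algorithm passes from $\Sigma(A_{j-1})$ to $\Sigma(A_j)$.

In $\Sigma(A_{j-1})$ the elements $k_1,\dots,k_{j-1}$ are omitted. If $k_j$ is omitted too, then $A_j=A_{j-1}$. Otherwise $k_j$ supplies the first entry, whose range is $Q=A_{j-1}\setminus A_j$. An element whose domain meets $Q$ dominates $k_j$. It is therefore one of $k_1,\dots,k_{j-1}$, and its range misses $A_{j-1}$. Thus $(*)$ holds and Lemma 5.2 applies.

The list of $\Sigma(A_r)$ is empty, so the algorithm halts and tests $t$ in $H(A_r)$.

Now apply Lemma 5.2 once more, with $A=A_r$ and $A'=an(T)$. To check $(*)$, let $D(k)$ contain a vertex $x\notin an(T)$. Then $R(k)\subseteq de(x)$ misses $T$, so $k$ is one of $k_1,\dots,k_r$ and $R(k)$ misses $A_r$.

With an empty list, processing is just restriction. Hence $H(an(T))$ is the restriction of $H(A_r)$ to $an(T)$, and $t$ is represented in both graphs or in neither. By Theorem 4.1, the answer is "yes" if and only if $t\in M$, whichever scenario was chosen.

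Finally, $G_i=H(V_i)$ by Lemma 5.1, so Theorem 4.1 also gives $M=gr\,(I(G_1)\cup\dots\cup I(G_n))$. This proves Theorem 3.1. □

## 6. Discussion

### 6.1. Comparison with Earlier Work

Suppose that the parents of every block of level $i$ are pairwise adjacent in $F_i$, for all $i$. Then $N_e\cap V_m=\emptyset$ for every gap, and $H(A)$ is the moral graph of [1] for the chain graph whose arrows we defined. So Theorem 4.1 extends the moralization criterion to arbitrary nests.

Three of our steps have counterparts in [5]:

- Case 1 of Lemma 4.1 uses the Contraction and Weak Union step of Lemma 5.3 there. This step also underlies graph combination in [8].
- The closure of ranges under arrows corresponds to the transitivity principle of Observation 5.3 there.
- Processing an extra set that does not change the answer is a device from Observation 4.3 and Lemma 5.2 there.

The saving comes from formula (1). It shows that the state of the membership algorithm depends, apart from the order of the list, only on the tested triplet and the set of remaining vertices. Nothing is then left to exchange or commute.

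### 6.2. Regularity

In [5] the membership algorithm is stated for *regular* annotated graphs. Our proof shows directly that it runs on $(G_n,K_n)$, so regularity was not needed. We verify it nevertheless, so that even the meaning of Theorem 3.1 does not rely on a result of [5].

An edge is *durable* if it is not the domain of an element. Regularity consists of three conditions.

- **(R1)** For $k\in K$, $u\in R(k)$ and $v\in D(k)$, some path of durable edges inside $vR(k)$ joins $v$ to $u$ and avoids every range not containing $u$.
- **(R2)** If $k,l\in K$ have the same non-empty domain $e$, then $(e,R(k)\cup R(l))\in K$.
- **(R3)** Let $k,l\in K$, and let $w_1,\dots,w_s$, $s\ge2$, be a path with inner vertices in $R(k)$ and ends outside $R(k)$. Suppose that $w_1\in R(l)$ and that $w_1w_s$ is not a durable edge. Then there are $i<j$ and $q\in K$ with $D(q)=w_iw_j$ and $w_h\in R(q)$ for all $i<h<j$.

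By Observation 4.2(a) and Consequence 5.1(ii), the durable edges of $G_n$ are exactly the linked pairs. Since ranges are closed under arrows, the path of Observation 5.1 proves (R1). The sets $R(e,m)$ decrease as $m$ grows, which proves (R2).

For (R3), use induction on $s$. If an edge of the path is unlinked, it is a domain and we are done. Otherwise $s\ge3$, and Observation 5.2 with $A'=V\setminus R(k)$ gives a segment in a block $C$ between two parents $x,y$. If $xy$ is unlinked, take $q=(xy,de(N_{xy}))$. If it is linked, bypass the segment by the edge $xy$ and obtain $q$ by induction. Should this edge lie between $w_i$ and $w_j$, one of $x,y$ is in $R(q)$, since $D(q)\ne xy$. Then $C\subseteq R(q)$, so $q$ serves for the original path too.

### 6.3. Open Problems

Theorems 4.1 and 4.2 of [5] also cover regular annotated graphs that come from no nest. That generality is not part of the main theorem, and we have not reproved it. Two questions are suggested by our argument.

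1. Does every regular annotated graph admit a description of its processing states by a formula like (1)?
2. Does Theorem 4.1 of the present paper extend to families of graphs that are only partially ordered, such as the lattices proposed in [5]? The operations proposed there would have to replace our single ordering by levels. For the general background to this question see [6].
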